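# Collocation-based Robust Physics Informed Neural Networks for arbitrary bounded winds and nonlinear fluxes: error bounds with sharp polynomial dependence on the Péclet number

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how well the loss of Collocation-based Robust Variational Physics Informed Neural Networks (CRVPINN) measures the error in time-dependent advection-diffusion problems. The existing analysis is linear and needs each wind component to be constant along its own direction. Under a mesh Péclet condition, we prove a two-sided bound for every bounded wind, with no assumption on its divergence or regularity. The bound also holds for nonlinear Lipschitz fluxes, with no smallness assumption. The energy method gives an exponential stability constant for these problems, whereas ours is polynomial. For diffusion $\epsilon$ in dimension $d$, the inf-sup constant is at least $c\,\epsilon^{2+d/2}$. For $d\ge2$, a branching wind field attains this order on every admissible grid. Adding a mass term to the Gram matrix gives upper and lower error bounds that differ by a factor $C\epsilon^{-1-d/2}$, and no wind-independent function of the residual does better. The results apply to a thermal inversion model and to its Burgers-type extension.

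## 1. Introduction

During a thermal inversion, pollutants stay close to the ground because vertical transport changes abruptly with height. Simple models describe this by a discontinuous velocity with nonzero divergence. When a neural network solves such a model, the exact solution is unknown, and accuracy has to be read from the loss.

Robust Variational Physics Informed Neural Networks (RVPINN) [2] use a dual norm of the residual for this purpose, and CRVPINN [3] evaluates that norm on a grid. Sikora et al. [1] extended CRVPINN to time-dependent advection-diffusion. Their main result is

$$\frac1M\sqrt{\mathcal L(u_\theta)}\le\|u_\theta-u^*\|_{\mathbb U}\le\frac1\gamma\sqrt{\mathcal L(u_\theta)},\tag{1}$$

where $u_\theta$ is the network and $u^*$ is the discrete solution. The proof discards the differences $\nabla_x^-\beta_x$ and $\nabla_y^-\beta_y$ of the wind $\beta$. When they vanish, it gives $\gamma$ of order at least $\epsilon$ on any grid. It covers neither the inversion profile nor the Burgers-type equation simulated in [1].

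Related analyses have a similar restriction. The parameter-robust results of Verfürth [4] and of Stevenson and Westerdiep [5] assume a coercive spatial operator. So do the recent time-stepping bounds of Muñoz-Matute and Rojas [6]. Without reaction, the usual sufficient condition is $\operatorname{div}\beta\le0$. For a general wind of size $B$, the standard reduction to the coercive case costs a factor $\exp(CB^2T/\epsilon)$. Exponential fitting [7] enlarges the class of winds that avoid a Gronwall factor. For nonlinear fluxes, the relative entropy bounds of Dedner et al. [8] contain a factor exponential in the Lipschitz constant of the approximation. Estimates of $L^1$ type, such as [9], are uniform in $\epsilon$, but they do not give an equivalence like (1) in the energy norm.

In this paper we determine the worst-case order of $\gamma$ over all bounded winds. For a box with longest edge $L$, put

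$$\mathrm{Pe}=\frac{BL}{\epsilon},\qquad \mathrm{Pe}_T=\frac{B^2T}{\epsilon},\qquad \kappa=(1+\mathrm{Pe}_T)\bigl(1+\min\{\mathrm{Pe},\mathrm{Pe}_T\}\bigr)^{d/2}.\tag{2}$$

On grids with $Bh_i\le2\epsilon$, we prove (1) with $M=1+\epsilon+BL$ and $1/\gamma=CM\kappa/\epsilon$ (Theorem 1). With backward time differences, this holds for time-dependent winds, nonlinear fluxes and all time steps. With the centered time difference of [1], it holds for steady winds under a time step condition. We also show that $\kappa$ is optimal for $d\ge2$, without logarithmic loss (Theorem 2). In the plane, with $B=L=T=1$, the worst inf-sup constant is therefore of order exactly $\epsilon^3$.

The upper bound uses Nash's idea of combining an $L^1$ estimate with an energy estimate [10], and exponential weights in the spirit of Davies [11]. Heat kernel bounds for bounded advection that do not grow exponentially are known in the continuous setting; see Hill [12]. Our contribution is the grid-uniform equivalence of loss and error with its sharp constant. For the centered difference we use a positive commutator in the spirit of Mourre [13] and a theorem of Badea, Beckermann and Crouzeix [14]. Branching flows have been used for other extremal transport problems with incompressible winds, for example in [15].

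Section 2 introduces the model and the losses. Section 3 proves the error bounds, and Section 4 proves their sharpness. Section 5 applies them to the models of [1], and Section 6 concludes.

## 2. Neural networks for transport with a bounded wind and a nonlinear flux

Let $\Omega=\prod_{i=1}^d(0,L_i)$ and $L=\max_iL_i$. Fix $m\in\{0,\dots,d\}$ and write $x=(x',x'')\in\mathbb R^m\times\mathbb R^{d-m}$. We consider

$$\partial_tu+\sum_{i\le m}\partial_i\bigl[F_i(x,t,u)\bigr]+\sum_{i>m}\beta_i(x'',t)\,\partial_iu-\epsilon\Delta u=f\quad\text{in }\Omega\times(0,T],\tag{3}$$

with $u=0$ on $\partial\Omega$ and $u(\cdot,0)=u_0$. We assume that, for some $B>0$,

$$|\beta_i|\le B,\qquad |F_i(x,t,s)-F_i(x,t,s')|\le B|s-s'|.$$

The case $m=0$ is the linear problem with an arbitrary bounded wind. The case $m=d$ is a general viscous scalar conservation law. The Burgers-type model of [1] has $d=2$ and $m=1$. Throughout, $C$ and $c$ are positive constants that depend only on $d$.

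### 2.1. Collocation grid

Let $h_i=L_i/N_i$ with $N_i\ge2$, and let $h_t=T/N_t$. Let $\Omega_h$ be the set of interior grid nodes and $I_h=\{h_t,2h_t,\dots,T\}$. A superscript $k$ refers to time $t_k=kh_t$.

The space $D_{0,h}$ consists of functions on $\Omega_h\times I_h$, extended by zero to the rest of the spatial lattice and to $t=0$. The product $(u,v)_h$ is the sum of $uv$ over the lattice and $I_h$, with weight $h_th_1\cdots h_d$. Its norm is $\|\cdot\|_h$. Norms of functions of fewer variables carry the corresponding weights.

We write $\nabla_i^+,\nabla_i^-,\nabla_i^c$ for the forward, backward and centered differences, and $\Delta_h=\sum_i\nabla_i^-\nabla_i^+$. We assume the mesh Péclet condition

$$Bh_i\le2\epsilon,\qquad i=1,\dots,d.\tag{H}$$

The time difference $\nabla_t$ is one of the following.

- **(T1)** Backward: $(\nabla_tu)^k=(u^k-u^{k-1})/h_t$. There is no further assumption.
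- **(T2)** Centered, as in [1]: $(\nabla_tu)^k=(u^{k+1}-u^{k-1})/(2h_t)$, with $u^{N_t+1}:=u^{N_t}$. Here we assume that $m=0$, that $\beta$ is independent of $t$, and that $3dB^2h_t\le\epsilon$.

### 2.2. Collocation-based robust losses

A grid function is *admissible* if it vanishes outside $\Omega_h$ and equals $u_0$ on $\Omega_h$ at $t=0$. As in the analysis of [1], the network satisfies these conditions exactly. The residual on $\Omega_h\times I_h$ is

$$\mathrm{RES}(u)=\nabla_tu+\sum_{i\le m}\nabla_i^c\bigl[F_i(\cdot,\cdot,u)\bigr]+\sum_{i>m}\beta_i\nabla_i^cu-\epsilon\Delta_hu-f.$$

We use two test norms on $D_{0,h}$:

$$\|v\|_{\mathbb V}^2=\sum_{i=1}^d\|\nabla_i^+v\|_h^2,\qquad \|v\|_{\mathbb W}^2=\epsilon\|v\|_{\mathbb V}^2+\frac{B^2}{\epsilon}\|v\|_h^2.$$

Let $\mathbf G_{\mathbb V}$ and $\mathbf G_{\mathbb W}$ be their Gram matrices in the basis of Kronecker deltas $\delta_p$. With $\mathbf r_p=(\mathrm{RES}(u),\delta_p)_h$, the losses are

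$$\mathcal L_{\mathbb V}(u)=\mathbf r^T\mathbf G_{\mathbb V}^{-1}\mathbf r,\qquad \mathcal L_{\mathbb W}(u)=\mathbf r^T\mathbf G_{\mathbb W}^{-1}\mathbf r.$$

The first is the loss analyzed in [1]. The two Gram matrices have the same sparsity pattern.

## 3. Error Analysis and Residual Minimization

We call $\mathcal P=\nabla_t+A$ an *operator of type $m$* if

$$Au=\sum_{i\le m}\nabla_i^c(\beta_iu)+\sum_{i>m}\beta_i\nabla_i^cu-\epsilon\Delta_hu,\qquad|\beta_i|\le B,\tag{4}$$

where $\beta_i=\beta_i(x,t)$ for $i\le m$ and $\beta_i=\beta_i(x'',t)$ for $i>m$. Differences of residuals have this form, so we first collect facts about such operators.

In Lemmas 1–6 we measure length in units of $\epsilon/B$ and time in units of $\epsilon/B^2$. In these *scaled variables*,

$$\epsilon=B=1,\qquad L=\mathrm{Pe},\qquad T=\mathrm{Pe}_T,\qquad h_i\le2.$$

**Lemma 1 (discrete comparison).** *Assume (T1), and let $u,v$ be lattice functions given at times $t_0,\dots,t_{N_t}$.*

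*(a) If $u\ge v$ everywhere and $u=v$ at a node, then $\mathcal Pu\le\mathcal Pv$ at that node.*

*(b) $\mathcal P|u|\le|\mathcal Pu|$ at every node.*

*(c) Let $m=0$ and $\mathcal O\subset\Omega_h$. If $\mathcal Pu\ge\mathcal Pv$ on $\mathcal O\times I_h$, and $u\ge v$ at $t=0$ and outside $\mathcal O$, then $u\ge v$.*

*Proof.* The diagonal entries of $\mathcal P$ are positive. Each off-diagonal entry of its stencil is $-1/h_t$ or is at most $-h_i^{-2}+(2h_i)^{-1}\le0$. This gives (a) and (b).

For (c), take the first time at which $u-v$ has a negative value, and a node where it is then smallest. There $\nabla_t(u-v)<0$. Also $A(u-v)\le0$, because $A$ annihilates constants. This contradicts the hypothesis. ∎

**Lemma 2 (discrete Gårding inequality).** *Under (T1) or (T2), every $u\in D_{0,h}$ satisfies*

$$(\mathcal Pu,u)_h\ge\tfrac12\|u\|_{\mathbb V}^2-\tfrac d2\|u\|_h^2.$$

*Proof.* Since $u^0=0$, we have $\sum_k(u^k-u^{k-1})u^k\ge0$ and $\sum_k(u^{k+1}-u^{k-1})u^k=(u^{N_t})^2$. Thus $(\nabla_tu,u)_h\ge0$.

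The operator $\nabla_i^c$ is skew-adjoint, and $\|\nabla_i^cu\|_h\le\|\nabla_i^+u\|_h$. The advection terms are therefore bounded in absolute value by

$$\sqrt d\,\|u\|_{\mathbb V}\|u\|_h\le\tfrac12\|u\|_{\mathbb V}^2+\tfrac d2\|u\|_h^2.$$

Finally, $(-\Delta_hu,u)_h=\|u\|_{\mathbb V}^2$. ∎

**Lemma 3 (local Nash inequality).** *Let $0<\delta\le1$. Partition the $x'$-lattice into blocks $Q$ with $n_i=\lceil\delta/h_i\rceil$ consecutive nodes in direction $i$. Every finitely supported $v(x')$ satisfies*

$$\|v\|_h^2\le\delta^2\sum_{i\le m}\|\nabla_i^+v\|_h^2+\delta^{-m}\sum_Q\Bigl(h'\sum_{x'\in Q}|v|\Bigr)^2,\qquad h'=h_1\cdots h_m.$$

*Proof.* For $n\ge2$ numbers with mean $\bar v$,

$$\sum_j(v_j-\bar v)^2\le\frac n4(\max v-\min v)^2\le(n-1)^2\sum_j(v_{j+1}-v_j)^2.$$

Variance is subadditive over the factors of a product measure, and $(n_i-1)h_i<\delta$. Hence the first term bounds the squared norm of $v$ minus its block means. The second term bounds the squared norm of the block means, because $h'\#Q\ge\delta^m$. These two parts of $v$ are orthogonal. ∎

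**Lemma 4.** *Under (T1), every operator of type $m$ satisfies $\|u\|_h\le C\kappa\|\mathcal Pu\|_h$ for all $u\in D_{0,h}$.*

*Proof.* Put $H=1+\min\{L,T\}$ and $\kappa_j=(1+T)H^{j/2}$, so that $\kappa=\kappa_d$. We use induction on $d$, for all types, grids and final times at once. For $d=0$ we have $\mathcal P=\nabla_t$, and summation gives $\|u\|_h\le T\|\mathcal Pu\|_h$.

Let $d\ge1$, and suppose first that $m\ge1$. Let $g=\mathcal Pu$ on $\Omega_h\times I_h$ and $g=0$ elsewhere.

*Step 1: weighted masses.* Set $\ell=10d(1+T)$ and $\mu=1/(2+2T)$. For $y\in\ell\mathbb Z^m$ define

$$\omega_y(x')=\prod_{i\le m}\operatorname{sech}\frac{x_i-y_i}{\ell},\qquad \rho_y=h'\sum_{x'}\omega_y|u|,\qquad G_y=h'\sum_{x'}\omega_y|g|.$$

The first two derivatives of $\operatorname{sech}$ are bounded in modulus by $\operatorname{sech}$, and $\operatorname{sech}(a+b)\le e^{|b|}\operatorname{sech}a$. Hence

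$$\sum_{i\le m}\bigl(|\nabla_i^c\omega_y|+|\nabla_i^-\nabla_i^+\omega_y|\bigr)\le\frac{5d}{\ell}\,\omega_y=\mu\,\omega_y.$$

For interior $x''$, the inequality $\mathcal P|u|\le|g|$ holds on the whole $x'$-lattice. At interior $x'$ this is Lemma 1(b). At the other $x'$ we have $u=0$, and Lemma 1(a) applies. Multiplying by $\omega_y$ and summing by parts in $x'$ gives

$$\nabla_t\rho_y+A''\rho_y-\mu\rho_y\le G_y,\qquad A''=\sum_{i>m}\bigl(\beta_i\nabla_i^c-\nabla_i^-\nabla_i^+\bigr).\tag{5}$$

Here we used that $\beta_i$ is independent of $x'$ for $i>m$.

*Step 2: the induction hypothesis.* Let $q=1-\mu h_t$, so that $q^{N_t}\ge1-\mu T\ge\frac12$. By (5), the function $\tilde\rho^k=q^k\rho_y^k$ satisfies

$$\frac{\tilde\rho^k-\tilde\rho^{k-1}}{h_t/q}+A''\tilde\rho^k\le G_y^k.$$

The left side is an operator of type $0$ in dimension $d-m$, with final time $T/q\le2T$. Lemma 1(c) and the induction hypothesis give $\|\rho_y\|_h\le C\kappa_{d-m}\|G_y\|_h$.

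The sum of $h'\omega_y$ over interior $x'$ is at most $\min\{L,2+\pi\ell\}^m\le CH^m$. Also $\sum_y\omega_y\le C$. By Cauchy–Schwarz, $\sum_y\|G_y\|_h^2\le CH^m\|g\|_h^2$. Therefore

$$\sum_y\|\rho_y\|_h^2\le C\kappa_d^2\|g\|_h^2.\tag{6}$$

*Step 3: from masses to the $L^2$ norm.* Take $\delta^2=1/(2d+2)$ in Lemma 3. For each block $Q$, some $y$ satisfies $\omega_y\ge(\operatorname{sech}1)^m$ on all of $Q$. Hence

$$\sum_Q\Bigl(h'\sum_Q|u|\Bigr)^2\le C\sum_y\rho_y^2.$$

Summing over $x''$ and $t$ and using (6), we get

$$\|u\|_h^2\le\delta^2\|u\|_{\mathbb V}^2+C\kappa_d^2\|g\|_h^2.$$

Lemma 2 gives $\|u\|_{\mathbb V}^2\le(d+1)\|u\|_h^2+\|g\|_h^2$. Substituting and absorbing $\frac12\|u\|_h^2$ proves the claim for $m\ge1$.

*Step 4: the case $m=0$.* After the reversal $k\mapsto N_t+1-k$, the transpose of an operator of type $0$ is an operator of type $d$. A square matrix and its transpose have the same singular values, so this case follows as well. ∎

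The centered difference has no comparison principle. We treat it through the matrix $\mathbf D$ that represents it on $\mathbb C^{N}$, where $N=N_t$.

**Lemma 5.** *There is an inner product on $\mathbb C^N$ with $\frac12|u|^2\le|u|_*^2\le\frac32|u|^2$ and*

$$8T\operatorname{Re}\langle\mathbf Du,u\rangle_*\ge\max\bigl\{0,\ |u|_*^2-4h_t^2|\mathbf Du|_*^2\bigr\}.\tag{7}$$

*Proof.* All matrices involved are real, so it suffices to consider real $u$. Define

$$|u|_*^2=|u|^2-\frac1{2N}\sum_{k=1}^{N-1}k\,u_ku_{k+1}-\frac14u_N^2.$$

The norm bounds follow from $2|u_ku_{k+1}|\le u_k^2+u_{k+1}^2$.

Put $u_0=0$, $u_{N+1}=u_N$, $v=2h_t\mathbf Du$ and $J_k=u_k^2+u_{k-1}u_{k+1}$. Then $v_ku_{k+1}+v_{k+1}u_k=J_{k+1}-J_k$. Summation by parts gives

$$\langle v,u\rangle_*=u_N^2-\frac1{4N}\sum_{k=1}^{N-1}k(J_{k+1}-J_k)-\frac14(u_N-u_{N-1})u_N=\frac12u_N^2+\frac1{4N}\sum_{k=1}^NJ_k.$$

Hence $8T\langle\mathbf Du,u\rangle_*\ge\sum_kJ_k$. Expanding squares yields

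$$\sum_{k=1}^NJ_k=\frac12u_1^2+\frac12\sum_{k=1}^N(u_{k+1}+u_{k-1})^2=2|u|^2-\frac12u_1^2-\frac12|v|^2.$$

The middle expression is nonnegative. The last is at least $\frac32|u|^2-2h_t^2|\mathbf Du|^2$. Together with the norm bounds, this proves (7). ∎

**Lemma 6.** *The conclusion of Lemma 4 also holds under (T2).*

*Proof.* We use the following case of [14, Theorem 1.1], with von Neumann's criteria for spectral sets as recalled there. Let $\mathbf D$ be a bounded operator on a Hilbert space with $\operatorname{Re}\langle\mathbf Du,u\rangle\ge0$ for all $u$ and $\|(\mathbf D+a)^{-1}\|\le1/r$. Put

$$Z=\{z\in\mathbb C:\operatorname{Re}z\ge0,\ |z+a|\ge r\}.$$

Then every matrix-valued rational function $\mathcal F$ bounded on $Z$ satisfies $\|\mathcal F(\mathbf D)\|\le(2+2/\sqrt3)\sup_Z\|\mathcal F\|$.

By (7), the hypotheses hold for $\langle\cdot,\cdot\rangle_*$ with $a=T/h_t^2$ and $r^2=a^2+1/(4h_t^2)$. Every $z\in Z$ then satisfies

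$$8T\operatorname{Re}z+4h_t^2|z|^2\ge1.$$

Since $h_t\le1/(3d)$, either $\operatorname{Re}z\ge\sigma:=1/(16T)$ or $|z|\ge d$. We bound $\mathcal F(z)=(z+A)^{-1}$ in both cases.

Suppose that $\operatorname{Re}z\ge\sigma$. Write $A=sI-\mathbf N$ with $s=2\sum_ih_i^{-2}$. The entries of $\mathbf N$ are nonnegative and its row sums are at most $s$. The Neumann series shows that $(z+A)^{-1}$ is dominated entrywise in modulus by $(\sigma+A)^{-1}$. The matrix $\sigma+A$ is the operator (T1) for a single step of length $16T$. Lemma 4 therefore gives $\|(z+A)^{-1}\|\le C\kappa$.

Suppose that $\operatorname{Re}z\ge0$ and $|z|\ge d$, and let $(z+A)u=g$. Test with $u$ and use $|z\xi+\zeta|\ge(|z|\xi+\zeta)/\sqrt2$ for $\xi,\zeta\ge0$. In spatial norms, this gives

$$|z|\,\|u\|_h^2+\|u\|_{\mathbb V}^2\le\sqrt2\,\|g\|_h\|u\|_h+\sqrt{2d}\,\|u\|_{\mathbb V}\|u\|_h.$$

The last term is at most $\|u\|_{\mathbb V}^2+\frac d2\|u\|_h^2$. Hence $\|u\|_h\le C\|g\|_h$.

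Thus $\sup_Z\|\mathcal F\|\le C\kappa$. Since $\mathcal F(\mathbf D)=(\mathbf D\otimes I+I\otimes A)^{-1}=\mathcal P^{-1}$, the claim follows. Returning to the Euclidean norm in time costs a factor $\sqrt3$. ∎

**Functional Spaces and Problem Setting.** We return to the original variables. The trial norms on $D_{0,h}$ are

$$\|u\|_{\mathbb U}^2=\|\nabla_tu\|_{\mathbb V'}^2+\|u\|_{\mathbb V}^2,\qquad \|u\|_{\mathbb X}^2=\|\nabla_tu\|_{\mathbb W'}^2+\|u\|_{\mathbb W}^2,$$

with duality taken in $(\cdot,\cdot)_h$. The first is the norm of [1]. The discrete problem asks for an admissible $u^*$ with $\mathrm{RES}(u^*)=0$.

**Riesz Representation of the Residual.** The Riesz representative of $\mathrm{RES}(u)$ has coefficient vector $\mathbf G^{-1}\mathbf r$. Hence

$$\mathcal L_{\mathbb V}(u)=\|\mathrm{RES}(u)\|_{\mathbb V'}^2,\qquad\mathcal L_{\mathbb W}(u)=\|\mathrm{RES}(u)\|_{\mathbb W'}^2.$$

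Let $u,v$ be admissible. For $i\le m$, set $\beta_i=(F_i(\cdot,\cdot,u)-F_i(\cdot,\cdot,v))/(u-v)$ where $u\ne v$, and $\beta_i=0$ elsewhere. Then $|\beta_i|\le B$ and

$$\mathrm{RES}(u)-\mathrm{RES}(v)=\mathcal P(u-v)\tag{8}$$

for an operator of type $m$. This operator depends on $u$ and $v$, but the constants in the lemmas do not.

**Boundedness and Stability.** We claim that every operator of type $m$ satisfies

$$\|e\|_{\mathbb W}\le C\kappa\|\mathcal Pe\|_{\mathbb W'},\qquad e\in D_{0,h}.\tag{9}$$

This inequality is invariant under the scaling, so we may take $\epsilon=B=1$. Lemma 2 gives $((\mathcal P+d)v,v)_h\ge\frac12\|v\|_{\mathbb W}^2$. Hence $z=(\mathcal P+d)^{-1}\mathcal Pe$ satisfies $\|z\|_{\mathbb W}\le2\|\mathcal Pe\|_{\mathbb W'}$.

Since $\mathcal P(e-z)=dz$, Lemma 4 or Lemma 6 gives

$$\|e\|_h\le C\kappa\|z\|_h\le C\kappa\|\mathcal Pe\|_{\mathbb W'}.$$

Using the coercivity of $\mathcal P+d$ again, we have $\|e\|_{\mathbb W}\le2\|\mathcal Pe\|_{\mathbb W'}+2d\|e\|_h$. This proves (9).

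In the original variables $\|v\|_{\mathbb W}\ge\sqrt\epsilon\,\|v\|_{\mathbb V}$, so (9) implies

$$\epsilon\|e\|_{\mathbb V}\le C\kappa\|\mathcal Pe\|_{\mathbb V'}.\tag{10}$$

For boundedness, consider the $i$th advection term of $(Ae,v)_h$. It is at most $B\|e\|_h\|\nabla_i^+v\|_h$ if $i\le m$, and at most $B\|\nabla_i^+e\|_h\|v\|_h$ if $i>m$. With the Poincaré inequality $\|v\|_h\le L\|\nabla_i^+v\|_h$, we obtain

$$\|Ae\|_{\mathbb V'}\le(\epsilon+BL)\|e\|_{\mathbb V},\qquad\|Ae\|_{\mathbb W'}\le C\|e\|_{\mathbb W}.\tag{11}$$

**Theorem 1 (robustness).** *Assume (H), and either (T1) or (T2). Let $\kappa$ be given by (2), and let $M=1+\epsilon+BL$. The discrete problem has a unique solution $u^*$, and every admissible $u_\theta$ satisfies*

$$\frac1M\sqrt{\mathcal L_{\mathbb V}(u_\theta)}\le\|u_\theta-u^*\|_{\mathbb U}\le\frac{CM\kappa}{\epsilon}\sqrt{\mathcal L_{\mathbb V}(u_\theta)},\tag{12}$$

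$$c\sqrt{\mathcal L_{\mathbb W}(u_\theta)}\le\|u_\theta-u^*\|_{\mathbb X}\le C\kappa\sqrt{\mathcal L_{\mathbb W}(u_\theta)}.\tag{13}$$

*The constants $c$ and $C$ depend only on $d$.*

*Proof.* Since $\nabla_te=\mathcal Pe-Ae$, the estimates (9)–(11) give

$$\frac1M\|\mathcal Pe\|_{\mathbb V'}\le\|e\|_{\mathbb U}\le\frac{CM\kappa}\epsilon\|\mathcal Pe\|_{\mathbb V'},\qquad c\|\mathcal Pe\|_{\mathbb W'}\le\|e\|_{\mathbb X}\le C\kappa\|\mathcal Pe\|_{\mathbb W'}.$$

By (8), the continuous map $\mathrm{RES}$ is therefore injective and has closed range. Its domain and target have the same finite dimension, so its range is open by invariance of domain. Thus it is bijective, which gives $u^*$. Applying (8) to $u_\theta$ and $u^*$ proves (12) and (13). ∎

The formulation in [1] also tests at $t=0$, which gives more equations than unknowns. We omit that level so that $u^*$ exists for all data. Keeping it adds the same term to $\|e\|_{\mathbb U}^2$ and to $\|\mathcal Pe\|_{\mathbb V'}^2$, so our inf-sup bound holds in that formulation too.

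Since the constants do not depend on the grid, the bounds pass to the exact solution.

**Corollary 1.** *Let $\beta_i$ and $F_i$ be measurable in $(x,t)$, with $F_i(\cdot,\cdot,0)\in L^2$, and let $f\in L^2(0,T;H^{-1})$. Let $u,u_\theta\in L^2(0,T;H^1_0)\cap H^1(0,T;H^{-1})$ have the same initial value, and let $u$ solve (3) weakly. Then (12) and (13) hold for $u_\theta-u$, with the continuous norms and the continuous residual of (3).*

*Proof.* The arguments for (8) and (11) are unchanged. It remains to prove (9) for the differential operator $\mathcal P$, with $\epsilon=B=1$.

By density, we may take $e$ smooth, vanishing at $t=0$ and near $\partial\Omega$. We may also take $\beta$ smooth. Indeed, mollifying each $\beta_i$ in its own variables preserves the bound and the type, and $\mathcal Pe$ converges in $\mathbb W'$ by dominated convergence.

Let $r=\mathcal Pe$. Choose $r_n\to r$ in $L^2$, where each $r_n$ is a finite sum of Dirichlet eigenfunctions with coefficients smooth in time. Put $\phi_n=(1-\Delta)^{-1}r_n$. As the grid is refined, the operator (T1) applied to the samples of $e$ equals

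$$(1-\Delta_h)\phi_n+(r-r_n)+o(1),$$

uniformly in the nodes. Passing to the limit in (9) gives

$$\|e\|_{\mathbb W}\le C\kappa\bigl(\|\phi_n\|_{\mathbb W}+\|r-r_n\|_{L^2}\bigr).$$

Finally, $\|\phi_n\|_{\mathbb W}=\|r_n\|_{\mathbb W'}\to\|r\|_{\mathbb W'}$. ∎

## 4. Sharpness of the estimates

In this section $m=0$ and $\Omega$ is a cube with edge $L$. Distances are measured in the maximum norm.

### 4.1. Model problem with a branching wind

Let $d\ge2$. We use scaled variables and put the origin at the center of $\Omega$.

The wind will flow outward along two interlaced networks. A small source at the root of the first raises the solution to order $T$ on that network, while the solution stays much smaller on the second. The networks come within a bounded distance of each other throughout a region of volume comparable to $\min\{L,T\}^d$. The gradient is of order $T$ on average over that region. To limit diffusion between the networks, longer branches are kept farther apart.

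**Lemma 7 (interlaced networks).** *Let $w\ge4$ and $n\ge0$ be integers, and put $g_n=w(n+2)$. There is a set $\Pi_n\subset\mathbb Z^2\cap([0,X_n]\times[0,Y_n])$, with integers $X_n,Y_n\le Cw2^{n/2}$, whose points carry a sign and a level in $\{0,\dots,n\}$, such that:*

1. *The lattice points of the bottom side are positive, those of the top side are negative, and all have level $n$. Positive points have $x_2\le Y_n-g_n$, and negative points have $x_2\ge g_n$.*
2. *Points of opposite signs and levels $j,j'$ are at distance at least $w(1+\max\{j,j'\})$.*
3. *Each point can be joined to any lattice point of the side of its sign by a nearest-neighbor path of that sign, containing at most $X_j+Y_j$ points of each level $j$.*
4. *The rectangle contains $2^n$ lattice squares of side $2w$ with disjoint interiors, each with one side positive and the opposite side negative.*

*Proof.* For $n=0$, take $X_0=Y_0=2w$ and the two horizontal sides.

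Given $\Pi_n$, join it with its mirror image in the top side, keeping signs and levels. Exchange the two coordinates and translate upward by $g_{n+1}$. Set

$$X_{n+1}=2Y_n,\qquad Y_{n+1}=X_n+2g_{n+1}.$$

The old positive sides now lie on $x_1=0$ and $x_1=2Y_n$. The old negative side lies on $x_1=Y_n$. Add the following points, all of level $n+1$:

- the new bottom side (positive) and the new top side (negative);
- positive connectors that extend the two old positive sides down to the bottom;
- a negative connector that extends the old negative side up to the top.

The recursion $X_{n+2}=2X_n+4g_{n+1}$ gives the size bounds, because $\sum_ng_n2^{-n/2}\le Cw$. Properties 1 and 4 are immediate.

For Property 3, follow an old path to the end of an old side, then a connector, then the new side. This uses at most $g_{n+1}+X_{n+1}+1\le X_{n+1}+Y_{n+1}$ new points.

For Property 2, take two points of opposite signs. If one lies on a new horizontal side, Property 1 gives a distance of at least $g_{n+1}$. If both lie in one copy of $\Pi_n$, use induction.

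In the remaining cases, the negative point has $g_n\le x_1\le2Y_n-g_n$, and the positive point has $|x_1-Y_n|\ge g_n$. Either one of them lies on a connector, or they lie in different copies. In both cases their first coordinates differ by at least $g_n=w(n+2)$, as required. ∎

Put $E(x)=\sum_i\cosh(x_i/2)$ and $C_0=2+d/2$. Fix $R\ge2$ such that $E/5-d/2\ge2$ outside $K=[-R,R]^d$.

**Lemma 8 (barriers).** *For each $\Lambda\ge3$ there are positive constants $w,c_*,C_*$, depending only on $d$ and $\Lambda$, with the following property. If $\min\{L,T\}\ge C_*$ and $T\le e^{c_*L}$, then there are a steady wind with $|\beta_i|\le1$, points $o^\pm$ and functions $\Psi^\pm\ge0$ on $\mathbb R^d$ such that:*

*(a) The sets $\mathcal O^\pm=\{\Psi^\pm<\Lambda T\}$ are disjoint subsets of $\Omega$.*

*(b) On every grid with $h_i\le2$, we have $A\Psi^\pm\ge2-C_0\mathbf 1_{o^\pm+K}$ in $\mathcal O^\pm$.*

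*(c) $\Psi^+\le E(\cdot-o^+)$.*

*(d) $\Omega$ contains disjoint open axis-parallel boxes, with all edges at least $4$ and total volume at least $c_*\min\{L,T\}^d$. Each has two opposite faces at distance $2w$. Within distance $2$ of one face $\Psi^+\le T/4$, and within distance $2$ of the other $\Psi^-\le T/4$.*

*Proof.* We choose a large integer $w$, then a small $c_1>0$, then $c_*$ small and $C_*$ large. Let $n$ be the largest even integer such that

$$s:=w2^{n/2}\le c_1\min\{L,T\}.$$

Then $s>c_1\min\{L,T\}/2$.

*The networks.* Take $\Pi_n\times\{0,\dots,s\}^{d-2}$. Add a positive lattice segment from the origin to $o^+=(0,-s,0,\dots,0)$. Add a negative lattice segment from $(0,Y_n,0,\dots,0)$ to $o^-=(0,Y_n+s,0,\dots,0)$. Give the added points level $n$, and let $\mathcal T^\pm$ be the points of each sign.

Property 2 remains true by Property 1. Each $p\in\mathcal T^\pm$ is joined to $o^\pm$ by a path in $\mathcal T^\pm$ with at most $Cw2^{j/2}$ points of level $j$.

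*The functions.* Set $b(o^\pm)=1$. For every other point $p$, of level $j$, set

$$b(p)=1+Tw^{-2}2^{-j}.$$

Let $E_*$ be the maximum of $E$ on $[-R-1,R+1]^d$. Define

$$a(p)=E_*\min\sum_{k\ge1}b(p_k),$$

where the minimum is over paths $p=p_0,p_1,\dots,o^\pm$ in $\mathcal T^\pm$. In particular, $a(o^\pm)=0$. Put

$$\psi_p=a(p)+b(p)E(\cdot-p),\qquad\Psi^\pm=\min_{p\in\mathcal T^\pm}\psi_p.$$

Statement (c) is immediate.

*Proof of (a).* Since $E(x)\ge\frac12e^{|x|_\infty/2}$, the inequality $\psi_p(x)<\Lambda T$ implies

$$|x-p|_\infty<2\log\bigl(2\Lambda T/b(p)\bigr).$$

For a non-root point of level $j$, this radius is at most $2\log(2\Lambda w^22^j)$. For large $w$, this is at most $w(j+1)/2$ for all $j$. By Property 2, such neighborhoods of opposite signs are disjoint.

For a root, the radius is $2\log(2\Lambda T)$. This is at most $s$ if $c_*\le c_1/8$ and $C_*$ is large. The neighborhood of $o^+$ thus lies in $\{x_2<0\}$. By Property 1, all negative neighborhoods lie in $\{x_2>0\}$. The root $o^-$ is treated symmetrically.

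All these neighborhoods lie in $[-Cs,Cs]^d$, which is contained in $\Omega$ for small $c_1$.

*Proof of (d).* If $|x-p|_\infty\le R+1$, then

$$\psi_p(x)\le C\sum_{j=0}^nw2^{j/2}\bigl(1+Tw^{-2}2^{-j}\bigr)\le C\Bigl(s+\frac Tw\Bigr)\le\frac T4,$$

for large $w$ and small $c_1$. As boxes, take the open squares of Property 4 multiplied by $(0,s)^{d-2}$. Their total volume is $2^n(2w)^2s^{d-2}=4s^d$.

*Proof of (b).* For $x\in\mathcal O^\pm$, choose a minimizing point $p=p(x)\in\mathcal T^\pm$ and set

$$\beta_i(x)=\operatorname{sign}(x_i-p_i).$$

Set $\beta=0$ elsewhere. By (a), this defines a single wind, and it does not depend on the grid.

For $0<h\le2$, we have $\sinh(h/2)/h\ge\frac12$ and $2(\cosh(h/2)-1)/h^2\le\frac3{10}$. Using $|\sinh|\ge\cosh-1$, we obtain

$$\bigl(AE(\cdot-p)\bigr)(x)\ge\tfrac15E(x-p)-\tfrac d2\ge2-C_0\mathbf 1_{p+K}(x).\tag{14}$$

If $p$ is not a root, then $x\notin p+K$. Otherwise, the next point $p'$ on an optimal path would satisfy

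$$\psi_{p'}(x)\le a(p')+b(p')E_*=a(p)<\psi_p(x),$$

contradicting the choice of $p$.

Finally, $\Psi^\pm\le\psi_p$ with equality at $x$, so Lemma 1(a) gives $A\Psi^\pm(x)\ge A\psi_p(x)$. Now (b) follows from (14), because $b\ge1$ and $b(o^\pm)=1$. ∎

**Theorem 2 (sharpness).** *Let $d\ge2$, $\min\{\mathrm{Pe},\mathrm{Pe}_T\}\ge C$ and $\mathrm{Pe}_T\le e^{c\,\mathrm{Pe}}$. There is a steady wind with $|\beta_i|\le B$ such that the following hold on every grid satisfying (H).*

*(i) Under (T1), some nonzero $e\in D_{0,h}$ satisfies*

$$\|e\|_{\mathbb U}\ge\|e\|_{\mathbb V}\ge\frac{c\kappa}{\epsilon}\|\mathcal Pe\|_{\mathbb V'}.$$

*The same holds under (T2) for all sufficiently small $h_t$.*

*(ii) Under (T1), let $\Phi$ be any function of the residual vector. Suppose that*

$$a_1\Phi(\mathcal Pe)\le\|e\|_{\mathbb X}\le a_2\Phi(\mathcal Pe)\qquad\text{for all }e\in D_{0,h},$$

*with $a_1,a_2>0$, both for this wind and for the zero wind. Then $a_2/a_1\ge c\kappa$.*

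*Proof.* The claimed bounds in $\mathbb V$ and $\mathbb X$ are invariant under the scaling, so we use scaled variables.

*Step 1: a source with small dual norm.* Let $0\le\chi\le1$ be smooth, equal to $1$ on the Euclidean unit ball and supported in the ball of radius $2$. For $r\ge1$, set

$$\eta_0(x)=\lambda\chi(x/r)\Bigl(3r-\sqrt{1+|x|_2^2}\Bigr)\ge0.$$

For $|x|_2\le r$ we have $-\partial_i^2\eta_0\ge\lambda(1+|x|_2^2)^{-3/2}$. Elsewhere $|\partial_i^2\eta_0|\le C\lambda/r$. Choose $\lambda$ and then $r$, depending only on $d$, so that $-\partial_i^2\eta_0\ge C_0/d$ on $[-R-2,R+2]^d$ and $-\partial_i^2\eta_0\ge-1/d$ everywhere.

Second differences are averages of second derivatives. Hence, on every grid with $h_i\le2$,

$$-\Delta_h\eta_0\ge C_0\mathbf 1_K-1,\qquad|\Delta_h\eta_0|\le f_*,$$

where $f_*\ge1$ depends only on $d$.

Apply Lemma 8 with $\Lambda=8f_*(1+C_0)$. Put $\eta=\eta_0(\cdot-o^+)$ and $f=-\Delta_h\eta$. For large $T$, Lemma 8(c) shows that both functions are supported in $\{\Psi^+\le T\}\subset\mathcal O^+$. Regarding them as constant in time, we have

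$$\|f\|_{\mathbb V'}=\|\eta\|_{\mathbb V}\le C\sqrt T,\qquad\|\eta\|_h\le C\sqrt T.\tag{15}$$

Let $e\in D_{0,h}$ solve $\mathcal Pe=f$ under (T1).

*Step 2: a lower barrier.* Put $\underline e=\max\{t-\Psi^+,-T\}$. A node with $t-\Psi^+\ge-T$ lies in $\mathcal O^+$. There, Lemmas 1(a) and 8(b) give

$$\mathcal P\underline e\le1-A\Psi^+\le C_0\mathbf 1_{o^++K}-1\le f.$$

At every other node $\Psi^+>T$, so $\mathcal P\underline e\le0=f$. Also $\underline e\le0$ at $t=0$ and outside $\Omega$. Lemma 1(c) yields $e\ge\underline e$. In particular,

$$e\ge T/4\qquad\text{where }\Psi^+\le T/4\text{ and }t\ge T/2.\tag{16}$$

*Step 3: an upper barrier.* Comparison with $f_*t$ gives $e\le f_*T$. Put $\bar e=f_*(\Psi^-+C_0t)/\Lambda$. Then $\bar e\ge e$ outside $\mathcal O^-$ and at $t=0$. In $\mathcal O^-$ we have $\mathcal P\bar e\ge0=f$. Hence $e\le\bar e$, and

$$e\le T/8\qquad\text{where }\Psi^-\le T/4.\tag{17}$$

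*Step 4: the gradient.* Fix $t_k\ge T/2$ and a box from Lemma 8(d). Consider a grid line that crosses the box between its two distinguished faces, say in direction $i$. By (16) and (17), the values of $e$ at its first and last nodes in the box differ by at least $T/8$. By Cauchy–Schwarz, the edges between these nodes satisfy

$$\sum h_i|\nabla_i^+e|^2\ge\frac{(T/8)^2}{2w}.$$

The number of such lines, multiplied by $\prod_{j\ne i}h_j$, is at least $2^{1-d}$ times the area of the face. The time levels with $t_k\ge T/2$ have total weight at least $T/2$. Summing over lines, boxes and times gives

$$\|e\|_{\mathbb V}^2\ge cT^3\min\{L,T\}^d\ge c\kappa^2T.\tag{18}$$

Together with (15), this proves (i) under (T1).

For (T2), fix the spatial grid and let $h_t\to0$. The backward solutions converge to the smooth solution of $\dot e+Ae=f$, $e(0)=0$, which inherits (18). Apply the centered operator to its samples. The result is $f+O(h_t^2)$ at all levels but the last. At the last level it is bounded, and that level has weight $h_t$. So the dual norm tends to $\|f\|_{\mathbb V'}$, and (i) follows for small $h_t$.

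*Step 5: proof of (ii).* Let $e_0\in D_{0,h}$ solve $\nabla_te_0-\Delta_he_0=f$. Testing with $e_0$ gives $\|e_0\|_{\mathbb V}\le\|f\|_{\mathbb V'}$, and hence $\|\nabla_te_0\|_{\mathbb W'}\le2\|f\|_{\mathbb V'}$.

Moreover, $\eta-e_0^k=(I-h_t\Delta_h)^{-k}\eta$, so $\|e_0\|_h\le2\|\eta\|_h$. By (15), $\|e_0\|_{\mathbb X}\le C\sqrt T$. Both $e$ and $e_0$ have residual $f$, so

$$\frac{a_2}{a_1}\ge\frac{\|e\|_{\mathbb X}}{\|e_0\|_{\mathbb X}}\ge c\kappa.\qquad∎$$

### 4.2. Necessity of the mesh condition

The constant $2$ in (H) cannot be increased.

**Proposition 1.** *Assume (T1), and let $Bh_1=2\nu\epsilon$ with $\nu>1$. If $\mathrm{Pe}$ is large in terms of $\nu$ and $d$, there are a steady wind with $|\beta_i|\le B$ and a number $\lambda$ with the following property. For every $h_t<1/\lambda$, some nonzero $e\in D_{0,h}$ satisfies*

$$\|e\|_{\mathbb V}\ge\frac{\exp(\lambda T/2)-1}{\sqrt2\,\lambda L^2}\,\|\mathcal Pe\|_{\mathbb V'}.$$

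*The ratio of $\lambda$ to $B^2/\epsilon$ lies between two positive constants depending only on $\nu$.*

*Proof.* At four consecutive interior values of $x_1$, let $\beta_1$ equal $-B/\nu,\ B,\ -B,\ B/\nu$. Let all other wind values be zero.

In one dimension, the four corresponding rows of $A$ involve only those four nodes. On vectors of the form $(a,b,-b,-a)$, this block of $-A$ acts by

$$\frac{\epsilon}{h_1^2}\begin{pmatrix}-2&2\\1+\nu&\nu-3\end{pmatrix}.$$

The displayed $2\times2$ matrix has determinant $4-4\nu<0$. Hence $-A$ has an eigenvalue $c_\nu B^2/\epsilon$ with $c_\nu>0$.

Multiply its eigenvector by the first discrete sine mode in each remaining direction. This lowers the eigenvalue by at most $(d-1)\pi^2\epsilon/L^2$. For large $\mathrm{Pe}$, we obtain $A\phi=-\lambda\phi$ with $\lambda$ as stated.

The solution of $\mathcal Pe=\phi$ is

$$e^k=\frac{(1-\lambda h_t)^{-k}-1}{\lambda}\,\phi.$$

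The claim follows from $(1-\lambda h_t)^{-k}\ge\exp(\lambda t_k)$ and $\|\phi\|_{\mathbb V'}\le L^2\|\phi\|_{\mathbb V}$. ∎

## 5. Application to pollution propagation under thermal inversion

The linear model of [1] is

$$\partial_tu+v_y(y)\,\partial_yu-K_x\partial_x^2u-K_y\partial_y^2u=S,$$

where $K_x=1$, $K_y=0.1$, and $v_y$ jumps from $0$ to $4$. We impose homogeneous Dirichlet conditions, as in the error analysis of [1].

Replacing $x$ by $x\sqrt{K_y/K_x}$ gives (3) with $m=0$, $\epsilon=0.1$ and $B=4$. In the original coordinates, (H) reads $h_y\le0.05$ and $h_x\le0.05\sqrt{10}$. Theorem 1 then applies, in the rescaled norms, despite the jump in $v_y$. It allows every backward time step, and centered time steps $h_t\le1/960$.

### 5.1. Nonlinear Burgers-Type Extension

The nonlinear model adds $\partial_x(u^2/2)$ and allows $v_y=v_y(y,t)$. Fix a positive $U\ge\|u_0\|_\infty+T\|S\|_\infty$, and define

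$$F(s)=\begin{cases}s^2/2,&|s|\le U,\\ U|s|-U^2/2,&|s|>U.\end{cases}$$

**Corollary 2.** *Use the flux $F$ and the rescaling above, with $\epsilon=K_y$ and*

$$B=\max\Bigl\{\|v_y\|_\infty,\ U\sqrt{K_y/K_x}\Bigr\}.$$

*Assume (H) and (T1). Then (12) and (13) hold for every admissible $u_\theta$, and $u^*$ also solves the scheme with the original flux $u^2/2$. If $|u_\theta|\le U$, the losses for the two fluxes coincide.*

*Proof.* Apply Theorem 1 with $d=2$ and $m=1$. It remains to show that $|u^*|\le U$.

At each node, $\nabla_x^cF(u^*)=\tilde\beta\,\nabla_x^cu^*$ for a difference quotient with $|\tilde\beta|\le U$. After rescaling, $u^*$ therefore solves a linear problem of type $0$ with wind bounded by $B$. Lemma 1(c), with the comparison functions $\pm(\|u_0\|_\infty+t\|S\|_\infty)$, gives the bound. ∎

No derivative of $u^*$ or $u_\theta$ enters the constants. They are therefore unaffected by steep fronts, and the bounds hold from the first training iteration.

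## 6. Conclusions

We proved that the CRVPINN loss is equivalent to the error for arbitrary bounded winds and for nonlinear Lipschitz fluxes. The exponential factor of the energy method is replaced by the polynomial factor $\kappa$. For linear problems in dimension $d\ge2$, this factor is attained. The loss $\mathcal L_{\mathbb W}$ is then optimal in order among wind-independent functions of the residual, and the constant in the mesh Péclet condition is also optimal.

The discrete results concern finite-difference residuals and Dirichlet conditions. They do not address residuals sampled by automatic differentiation or the convergence of training. Sharpness is a worst-case statement, so a particular wind or flux may have a much smaller constant. It remains open whether the centered time difference admits a similar bound for unsteady winds or nonlinear fluxes.
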